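# *How Equal Can an Optimizer Be?* Tight Bounds for Group Fairness from Unlabeled Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much group fairness can come from the optimizer alone, which receives mini-batch gradients but no group labels and no loss values. We answer this for two groups with convex losses and isotropic gradient noise of unknown, group-dependent size.

No coordinatewise optimizer, including RMSProp and Adam, can be fair on all such problems. On a pair of quadratic problems, none attains a better group-balanced loss than SGD, however long it runs. In contrast, a variant of SGD that couples coordinates minimizes the balanced loss. It also minimizes the worst-group loss if the two losses agree at initialization. For the worst-group loss, the number of gradients that is necessary and sufficient for accuracy $\varepsilon$ is

$$\Theta\left(\frac{d}{(p_0p_1)^2\,\varepsilon^4}+\frac{B}{(p_0p_1)^2(p_1-p_0)^2\,\varepsilon^6}\right),$$

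where $d\ge2$ is the dimension, $B$ is the batch size, and $p_0,p_1$ are the group shares. Larger batches therefore make fairness harder, and exactly balanced groups make it impossible.

## 1 Introduction

Most methods for group fairness need demographic labels or a modified loss. Kolahdouzi, Gunes and Etemad [1] drew attention to a component that needs neither, the optimizer. In a model with two groups and isotropic gradient noise, they compare RMSProp with SGD and argue that adaptive updates are fairer, especially under severe imbalance.

A comparison of two optimizers does not tell us what the best one could do. This leads to our question:

<p align="center"><i>Can an optimizer that sees only mini-batch gradients reach the fair solution, and at what cost?</i></p>

The mean gradient weights each group by its share of the data, so information about the fair solution must come from the fluctuations. There it is mixed with noise and diluted by batching. Moreover, the optimizer must recognize the same hidden group at different parameter values, and find out which group is worse off without observing a loss.

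Our contributions are as follows. (**1**) We prove that every coordinatewise optimizer fails on a pair of quadratic problems. (**2**) We construct an optimizer that reaches the fair solution for arbitrary convex losses in the model. (**3**) We prove a lower bound for all optimizers that matches it, up to an absolute constant, in the accuracy, dimension, batch size and group shares. To our knowledge, this is the first characterization of the oracle complexity of group fairness from unlabeled gradients.

## 2 Related work

**Group fairness.** With group labels, convex worst-group problems are solved with $O(\varepsilon^{-2})$ samples by stochastic saddle-point methods [2, 3, 4]. Without labels, Hashimoto et al. [5] use per-sample losses to minimize an upper bound on the worst-group loss. We minimize the worst-group loss itself from less information, at the price of an assumption on the noise.

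**Optimization algorithms.** The results in [1] compare stationary densities in a scalar example, and one-step bounds in higher dimension. They do not give convergence to a fair point. Lezane et al. [6] study idealized optimizers that see only the aggregate loss, and bound the time spent in a region governed by the majority. Adaptive methods also have biased limits under asymmetric data [7] and rare tokens [8]. These works analyze particular update rules, whereas our lower bounds cover all rules.

Our algorithm uses two established devices: stochastic descent–ascent [2], and randomized multilevel estimation [9, 10], which is analyzed for biased gradient oracles in [11].

**Mixture models.** At a fixed parameter, a single-sample gradient follows a two-component mixture. Hardt and Price [12] proved that learning two arbitrary univariate Gaussians takes $\Theta(\varepsilon^{-12})$ samples. For two components with a known common variance, Doss et al. [13] obtained the rate $(d/n)^{1/4}+n^{-1/6}$, building on [14]. We borrow their scheme of principal components followed by low-dimensional moments, and the moment-matching method of [12, 14].

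Hsu and Kakade [15] cancel unequal spherical variances in third moments, under a nondegeneracy condition. Our cancellation uses the classical fact that circular noise has vanishing complex moments [16].

These results concern individual samples from one distribution. Here only batch averages are observed, the distribution changes with the query, and the objective depends on which group is which along a whole path.

## 3 Method

### 3.1 Preliminaries

**Objectives.** Let $d\ge2$, and let $W\subset\mathbb R^d$ be the closed ball of radius $R$ around the initial point $0$. The two groups have convex, continuously differentiable losses $\mathcal L_0,\mathcal L_1$ with $\|\nabla\mathcal L_i\|\le1$ on $W$. Their shares satisfy $0<p_0\le p_1=1-p_0$. Write

$$\mathcal L_{\rm emp}=p_0\mathcal L_0+p_1\mathcal L_1,\qquad \mathcal L_{\rm pop}=\tfrac12(\mathcal L_0+\mathcal L_1),\qquad \Psi=\mathcal L_0-\mathcal L_1 .$$

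Two notions of fairness appear in [1]: the balanced loss $\mathcal L_{\rm pop}$, and the gap $|\Psi|$, used there as a surrogate for demographic parity. We combine them as

$$\mathcal J_\Lambda=\mathcal L_{\rm pop}+\Lambda|\Psi|,\qquad 0\le\Lambda\le\tfrac12 .$$

Thus $\mathcal J_0$ is the balanced loss and $\mathcal J_{1/2}=\max(\mathcal L_0,\mathcal L_1)$ is the worst-group loss.

Gradients do not reveal additive constants, so for $\Lambda>0$ we assume $\Psi(0)=0$. This holds for cross-entropy when the initial logits are zero.

Throughout, we use the notation

$$\Delta=\nabla\Psi,\quad \delta=(p_1-p_0)\Delta,\quad \theta=\tfrac12-p_0,\quad s_0=p_0p_1,\quad b_0=p_0p_1(p_1-p_0).$$

Note that $\nabla\mathcal L_{\rm pop}=\nabla\mathcal L_{\rm emp}+\delta/2$. The letters $c,C$ denote positive absolute constants.

**Gradient oracle.** A query at $w\in W$ returns the average $g$ of $B$ fresh independent copies of $\nabla\mathcal L_Z(w)+\xi$, where $\Pr(Z=i)=p_i$. Conditionally on $Z=i$, the noise $\xi$:

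- has mean zero, covariance $\Theta_i(w)^2I$ and vanishing third moments;
- satisfies $\mathbb E e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$.

Up to a choice of scale, this includes the isotropic Gaussian model of [1, Theorems 2 and 3].

**Optimizers.** An optimizer chooses queries adaptively, possibly at random, and outputs $\hat w\in W$. It knows $d,B,R$ and two numbers $0<b\le s$ with $s\le s_0$ and $b\le b_0$. It is not given the shares or the noise levels. It is *$\varepsilon$-fair* on a class of problems if, on each of them,

$$\mathbb E\,\mathcal J_\Lambda(\hat w)-\min_W\mathcal J_\Lambda\le\varepsilon R .$$

An optimizer is *coordinatewise* if it takes a preset number of steps, and coordinate $j$ of each query and of the output depends only on internal randomness and on coordinate $j$ of earlier gradients. This covers SGD, momentum, RMSProp, Adam, AdamW and AdaBound with preset schedules.

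### 3.2 Analysis of coordinatewise optimizers

As a warm-up, we take the quadratic example of [1] in $d$ dimensions and add within-group noise. A sample $x$ has gradient $w-x$. Group $i$ has mean $a_i$ and loss $\mathcal L_i(w)=\frac12\|w\|^2-\langle a_i,w\rangle$. In this example, queries and outputs may lie anywhere in $\mathbb R^d$.

**Theorem 1.**

*(a) For every $p_0<\frac12$ there are two quadratic problems in the model, with $R=\frac12$, such that for every $B$ and $\Lambda$, every coordinatewise optimizer satisfies*

$$\mathbb E\,\mathcal J_\Lambda(\hat w)-\min\mathcal J_\Lambda\ge (p_1-p_0)^2/128$$

*on at least one of them. For $\Lambda=0$, the limit of SGD attains this value on both.*

*(b) Let $\Lambda=0$ and $\varepsilon,s,b\le c$. A coordinatewise optimizer that is $\varepsilon$-fair on all problems with Gaussian noise takes at least $cB^4d^6/\varepsilon^{12}$ steps.*

*Proof.* Part (b) is proved in Appendix D. For (a), let $y$ be uniform on $[1-2p_0,1]^d$ in group 0 and uniform on $[-1,1-2p_0]^d$ in group 1. Put $v=\mathbf 1/(4\sqrt d)$, and define the two problems by

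$$x=v\pm \frac{y}{4\sqrt d}.$$

Then $a_0=(1\pm p_1)v$ and $a_1=(1\mp p_0)v$ have norm at most $\frac12$. Within each group, the noise coordinates are independent, identically distributed, symmetric and bounded by 1. Hence both problems belong to the model.

We have $\mathcal J_\Lambda(w)=\max_a\left[\frac12\|w\|^2-\langle a,w\rangle\right]$, where $a$ ranges over the points $qa_0+(1-q)a_1$ with $|q-\frac12|\le\Lambda$. This function is 1-strongly convex. Its minimizer is the admissible $a$ of least norm, namely $w^*_\pm=(1-\Lambda\pm\theta)v$.

When the group is hidden, each coordinate $y_j$ is uniform on $[-1,1]$, and so is $-y_j$. By induction on the steps, $\hat w_j$ has the same law in both problems. Summing over coordinates gives

$$\tfrac12\,\mathbb E_+\|\hat w-w_+^*\|^2+\tfrac12\,\mathbb E_-\|\hat w-w_-^*\|^2\ge\theta^2\|v\|^2=\theta^2/16 .$$

By strong convexity, the average excess loss is at least $\theta^2/32=(p_1-p_0)^2/128$. SGD with step sizes $1/k$ converges to $\mathbb Ex=v$, whose excess loss for $\Lambda=0$ is exactly $\theta^2/32$. ∎

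These two problems also have the same gradient mean and covariance, so the SDEs used in [1] cannot distinguish them. The missing information is in the joint third moments. It becomes visible when two coordinates are read as one complex number.

**Lemma 1.** *Let $u_1,u_2$ be orthonormal, and write $[x]=\langle x,u_1\rangle+\mathrm i\langle x,u_2\rangle$. At every $w$,*

$$B\,\mathbb E\big([g-\mathbb Eg]^2\big)=s_0[\Delta]^2,\qquad B^2\,\mathbb E\big([g-\mathbb Eg]^3\big)=b_0[\Delta]^3 .$$

*Proof.* A centered single-sample gradient equals $U\Delta+\xi$, where $U=\mathbf 1_{Z=0}-p_0$. We have $\mathbb EU^2=s_0$ and $\mathbb EU^3=b_0$. Given $Z$, the first and third moments of $[\xi]$ vanish, and its second moment is $\Theta_Z^2(1+\mathrm i^2)=0$. This proves the case $B=1$. Second and third central moments add over independent summands, which gives the general case. ∎

### 3.3 Group fairness analysis

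We first turn Lemma 1 into an estimate $H_n(w)$ of the pair $H(w)=(\delta(w),\Delta(w))$. It uses $5n$ gradients at $w$.

1. From $n$ pairs $g,g'$, form the average $\hat\Sigma$ of $\frac B2(g-g')(g-g')^\top$. Let $u_1$ be a top unit eigenvector, and let $u_2$ be a unit vector orthogonal to it.
2. From $n$ fresh triples $g,g',g''$, with $\omega=e^{2\pi\mathrm i/3}$, form
$$V=\text{average of }\tfrac B2[g-g']^2,\qquad T=\text{average of }\tfrac{B^2}3\big([g]+\omega[g']+\omega^2[g'']\big)^3 .$$
3. Let $\hat\delta$ be the projection of $T/V$ onto the disc $\{|z|\le(|T|/s)^{1/3}\}$, with $\hat\delta=0$ if $V=0$. Let $\hat\Delta$ be a square root of $\hat\delta^2+4V$ with $\operatorname{Re}(\hat\Delta^3\,\overline T)\ge0$.
4. Map $\hat\delta$ and $\hat\Delta$ into $\mathbb R^d$ by $z\mapsto(\operatorname{Re}z)u_1+(\operatorname{Im}z)u_2$, and project each onto the ball of radius 2.

The sign rule in step 3 orients the estimate from the majority to the minority. This keeps the identity of the groups consistent between different points $w$.

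**Lemma 2.** *For all $n\ge1$ and $w\in W$,*

$$\mathbb E\|H_n(w)-H(w)\|^2\le C\rho(n),\qquad \rho(n)=\Big(\frac d{s^2n}\Big)^{1/2}+\Big(\frac B{b^2n}\Big)^{1/3}.$$

*Proof.* See Appendix A. ∎

One estimate of accuracy $\varepsilon$ therefore costs on the order of

$$N(\varepsilon)=\frac d{s^2\varepsilon^4}+\frac B{b^2\varepsilon^6}$$

gradients. Computing it at each step of a standard convex method would multiply this cost by $\varepsilon^{-2}$. We avoid the extra factor by computing expensive corrections rarely and weighting them accordingly.

**The optimizer.** Let $K=2^J$ be the least power of two that is at least $N(\varepsilon)$. For $0\le j\le J$, put $\pi_j=2^{-j-1-(J-j)/4}$. These numbers sum to less than 1.

A *correction at $w$* equals

$$\frac{H_{2^j}(w)-H_{2^{j-1}}(w)}{\pi_j}\quad\text{with probability }\pi_j,$$

and equals $0$ with the remaining probability. Here $H_{1/2}=0$, and all estimates use fresh gradients.

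Start from $w_1=0$ and $\lambda_1=0$. At step $k=1,\dots,K$, draw independently:

- a gradient $g_k$ at $w_k$;
- a correction $(\tilde\delta_k,\tilde\Delta_k)$ at $w_k$;
- a correction $(\tilde\delta_k',\tilde\Delta_k')$ at $t_kw_k$, with $t_k$ uniform on $[0,1]$.

With $\Pi$ denoting projection, update

$$G_k=g_k+\tfrac12\tilde\delta_k+\lambda_k\tilde\Delta_k,\qquad w_{k+1}=\Pi_W\Big(w_k-\frac{R}{\varepsilon K}G_k\Big),$$

$$\psi_k=\langle\tilde\Delta'_k,w_k\rangle,\qquad \lambda_{k+1}=\Pi_{[-\Lambda,\Lambda]}\Big(\lambda_k+\frac{\psi_k}{R\varepsilon K}\Big).$$

Output $\hat w=\frac1K\sum_{k\le K}w_k$. The scalar $\psi_k$ estimates the unobserved loss gap by integrating its gradient from the initial point.

**Theorem 2.** *For every $\Lambda\in[0,\frac12]$ and $\varepsilon\in(0,1]$, this optimizer is $C\varepsilon$-fair on every problem in the model with $s_0\ge s$ and $b_0\ge b$. It uses at most $CN(\varepsilon)$ gradients in expectation.*

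*Proof.* **Cost, bias and variance.** Level $j$ uses at most $10\cdot2^j$ gradients. A correction therefore costs at most $5\sum_j2^{-(J-j)/4}\le32$ gradients in expectation, which proves the cost bound.

By the choice of $K$, we have $\rho(2^j)\le2\varepsilon^2\,2^{(J-j)/2}$. The mean of a correction telescopes to $\mathbb EH_K(w)$, which is within $C\varepsilon$ of $H(w)$ by Lemma 2.

Lemma 2 also gives $\mathbb E\|H_{2^j}-H_{2^{j-1}}\|^2\le C\rho(2^j)$. For $j=0$ this follows from $\|H_1\|^2\le8$ and $\rho(1)\ge1$. The second moment of a correction is thus at most

$$C\sum_{j=0}^J\frac{\rho(2^j)}{\pi_j}\le C\varepsilon^2K\sum_{j=0}^J2^{-(J-j)/4}\le C\varepsilon^2K .$$

In addition, $\mathbb E\|g_k\|^2\le1+d\le\varepsilon^2K$.

Put $\varphi(w,\lambda)=\mathcal L_{\rm pop}(w)+\lambda\Psi(w)$. This is convex in $w$ for $|\lambda|\le\frac12$, and $\mathcal J_\Lambda=\max_{|\lambda|\le\Lambda}\varphi(\cdot,\lambda)$. We may assume $\Psi(0)=0$, since for $\Lambda=0$ additive constants are irrelevant. Then $\Psi(w)=\int_0^1\langle\Delta(tw),w\rangle\,dt$.

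Writing $\mathbb E_k$ for expectation given the past, we obtain

$$\|\mathbb E_kG_k-\nabla_w\varphi(w_k,\lambda_k)\|\le C\varepsilon,\qquad \mathbb E_k\|G_k\|^2\le C\varepsilon^2K, \tag{1}$$

$$|\mathbb E_k\psi_k-\Psi(w_k)|\le C\varepsilon R,\qquad \mathbb E_k\psi_k^2\le C\varepsilon^2R^2K. \tag{2}$$

**Descent in $w$.** Let $w^*$ minimize $\mathcal J_\Lambda$ on $W$. Expanding $\|w_{k+1}-w^*\|^2$ and summing gives

$$\sum_k\langle G_k,w_k-w^*\rangle\le\frac{R\varepsilon K}2+\frac R{2\varepsilon K}\sum_k\|G_k\|^2 .$$

By (1) and convexity,

$$\mathbb E\sum_k\big[\varphi(w_k,\lambda_k)-\varphi(w^*,\lambda_k)\big]\le C\varepsilon RK. \tag{3}$$

**Ascent in $\lambda$.** In the same way, for all $|\lambda|\le\Lambda$,

$$\sum_k(\lambda-\lambda_k)\psi_k\le\frac{R\varepsilon K}8+\frac1{2R\varepsilon K}\sum_k\psi_k^2 .$$

The variables $M_k=\mathbb E_k\psi_k-\psi_k$ are martingale differences. Hence $\mathbb E\sum_k\lambda_kM_k=0$, and (2) gives $\mathbb E|\sum_kM_k|\le C\varepsilon RK$. Using (2) again to replace $\psi_k$ by $\Psi(w_k)$, we get

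$$\mathbb E\max_{|\lambda|\le\Lambda}\sum_k\big[\varphi(w_k,\lambda)-\varphi(w_k,\lambda_k)\big]\le C\varepsilon RK. \tag{4}$$

Add (3) and (4) and divide by $K$. The theorem follows because $\varphi(\hat w,\lambda)\le\frac1K\sum_k\varphi(w_k,\lambda)$ and $\varphi(w^*,\lambda_k)\le\mathcal J_\Lambda(w^*)$. ∎

The entire training run thus costs no more, up to a constant, than one accurate estimate of the fair gradient. The next theorem shows that no optimizer does better.

**Theorem 3.** *Let $\varepsilon\le c$. Suppose either that $\Lambda=\frac12$ and $p_0\le\frac12$, or that $\Lambda\in[0,\frac12]$ and $p_0\le\frac14$. Consider any optimizer that is $\varepsilon$-fair on all problems with share $p_0$ and noise $\mathcal N(0,I)$, both of which it may know. On some such problem, its expected number of gradients is at least*

$$c\left(\frac d{s_0^2\,\varepsilon^4}+\frac B{b_0^2\,\varepsilon^6}\right).$$

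*For $\Lambda=p_0=\frac12$, no such optimizer exists.*

*Proof.* See Appendix C. ∎

Theorems 2 and 3 match whenever $s$ and $b$ are within constant factors of $s_0$ and $b_0$.

## 4 Consequences

We report no experiments. The following statements are consequences of the proofs.

**The parity gap.** Let $\Lambda=\frac12$, and let $(w^*,\lambda^*)$ be a saddle point of $\varphi$. Suppose that both groups have positive weight there, so that $|\lambda^*|<\frac12$. Since $\min\mathcal J_{1/2}\le\varphi(w,\lambda^*)$, the excess loss at $w$ is at least $(\frac12-|\lambda^*|)|\Psi(w)|$. Hence

$$\mathbb E\,|\mathcal L_0(\hat w)-\mathcal L_1(\hat w)|\le\frac{C\varepsilon R}{\frac12-|\lambda^*|}.$$

The gap whose one-step growth is bounded in [1, Theorem 3] can therefore be driven to zero while the worst-group loss is minimized.

**Imbalance.** The cost of worst-group fairness is not monotone in the imbalance. A very small group is hard to detect, while two groups of equal size cannot be told apart. The $\varepsilon^{-6}$ term is smallest at $p_0=(3-\sqrt3)/6\approx0.21$. For the three CelebA shares used in [1], the coefficients are:

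| Minority share | $s_0^{-2}$ | $b_0^{-2}$ |
|---|---|---|
| 2% | 2603 | 2825 |
| 22% | 34 | 108 |
| 42% | 17 | 658 |

**Batch size.** Increasing $B$ does not reduce the $\varepsilon^{-4}$ term, and it increases the $\varepsilon^{-6}$ term linearly. Averaging removes the skewness that identifies the minority.

**Anisotropic noise.** In [1], the one-step comparisons extend to arbitrary Gaussian covariances. The optimal cost does not. Under such noise, every optimizer needs at least $cB^4/\varepsilon^{12}$ gradients for $\Lambda=0$ and $\varepsilon,s,b\le c$ (Appendix D).

**Nonconvex losses.** Drop convexity, and suppose that the gradient and noise assumptions hold on all of $\mathbb R^d$. Suppose also that $\nabla\mathcal L_{\rm pop}$ is $M$-Lipschitz and that $\mathcal L_{\rm pop}(0)-\inf\mathcal L_{\rm pop}\le A$.

Let $G$ be the mean of $K$ gradients plus half the first component of $H_K$. By Lemma 2, $\mathbb E\|G-\nabla\mathcal L_{\rm pop}\|^2\le C\varepsilon^2$. The step $w\mapsto w-G/M$ lowers $\mathcal L_{\rm pop}$ by at least

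$$\frac{\|\nabla\mathcal L_{\rm pop}\|^2-\|G-\nabla\mathcal L_{\rm pop}\|^2}{2M}.$$

After $\lceil MA/\varepsilon^2\rceil$ steps, a uniformly chosen iterate therefore satisfies $\mathbb E\|\nabla\mathcal L_{\rm pop}\|^2\le C\varepsilon^2$. We do not claim that this rate is optimal.

## 5 Conclusion

In the two-group convex model, the choice of optimizer alone can deliver the fair solution, and we have determined the cost up to a constant. The optimizer must couple coordinates and look beyond second moments, which excludes SGD, RMSProp and Adam. The cost grows as $\varepsilon^{-6}$, against $\varepsilon^{-2}$ with labels, so the result also measures the value of group annotations. We leave open the optimal cost for nonconvex losses and for more than two groups.

## Appendix

### A Proof of Lemma 2

The vectors $\delta$ and $\Delta$ have norm at most 2, so the final projection cannot increase the error. If $n<d$, then $\rho(n)\ge1$ and the claim is trivial. Assume $n\ge d$.

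By Hoeffding's lemma, $Y=\sqrt B(g-\mathbb Eg)$ satisfies $\mathbb Ee^{\langle u,Y\rangle}\le e^{\|u\|^2}$. Its covariance is

$$\Sigma=(p_0\Theta_0^2+p_1\Theta_1^2)I+s_0\Delta\Delta^\top .$$

**Error outside the plane.** For $n$ independent copies of a centered vector with sub-Gaussian parameter $O(1)$, the sample covariance has expected operator-norm error at most $C(\sqrt{d/n}+d/n)$ [17, Theorem 6.5]. Comparing the Rayleigh quotients of $u_1$ and $\Delta$ gives

$$s_0\big(\|\Delta\|^2-\langle\Delta,u_1\rangle^2\big)\le2\|\hat\Sigma-\Sigma\| .$$

The components of $\Delta$ and $\delta$ orthogonal to $u_1,u_2$ therefore have mean square at most $C(d/(s^2n))^{1/2}$.

**Error in the moments.** Condition on $u_1,u_2$. From now on, write $\Delta,\delta$ for the complex numbers $[\Delta],[\delta]$. Put $V_0=s_0\Delta^2$ and $T_0=b_0\Delta^3$, so that

$$T_0=\delta V_0,\qquad \Delta^2=\delta^2+4V_0 .$$

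Since $1+\omega+\omega^2=0$ and $\omega^3=1$, Lemma 1 gives $\mathbb EV=V_0$ and $\mathbb ET=T_0$. The sub-Gaussian bound gives $\mathbb E|V-V_0|^2\le C/n$ and $\mathbb E|T-T_0|^2\le CB/n$. Define

$$r=\max\left\{\Big(\frac{|V-V_0|}s\Big)^{1/2},\ \Big(\frac{|T-T_0|}b\Big)^{1/3}\right\}.$$

By Jensen's inequality, $\mathbb Er^2\le C\rho(n)$. It remains to show that $\hat\delta$ and $\hat\Delta$ have error at most $Cr$. If $r=0$ they are exact, so assume $r>0$. Note that $|T-T_0|\le br^3\le sr^3$.

**The estimate $\hat\delta$.** Suppose first that $s_0|\Delta|^2\ge2sr^2$. Then $|V|\ge s_0|\Delta|^2/2$ and $s_0|\Delta|\ge\sqrt2\,sr$. Hence

$$\Big|\frac TV-\delta\Big|\le\frac{2(sr^3+|\Delta|sr^2)}{s_0|\Delta|^2}\le(1+\sqrt2)r .$$

Also $|\delta|\le(|T_0|/s)^{1/3}\le(|T|/s)^{1/3}+r$, so $\delta$ is within $r$ of the disc in step 3. Projection is 1-Lipschitz, and therefore $|\hat\delta-\delta|\le4r$.

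Suppose instead that $s_0|\Delta|^2<2sr^2$. Then $|\delta|\le|\Delta|\le\sqrt2\,r$ and $|T|\le s_0|\Delta|^3+sr^3\le4sr^3$. Thus $|\hat\delta|\le2r$, and again $|\hat\delta-\delta|\le4r$.

**The estimate $\hat\Delta$.** Since $4s\le1$, the previous bound gives

$$|\hat\Delta^2-\Delta^2|\le8r|\Delta|+17r^2 .$$

If $|\Delta|\le100r$, then $|\hat\Delta|\le105r$ and we are done.

Otherwise, let $z$ be whichever of $\pm\hat\Delta$ is nearer to $\Delta$. Then $|z+\Delta|\ge|\Delta|$, so $|z-\Delta|\le9r$. The arguments of $z$ and $\Delta$ thus differ by less than $0.1$.

We also have $|T-T_0|\le br^3\le10^{-6}|T_0|$, and $T_0$ is a positive multiple of $\Delta^3$. So the arguments of $z^3$ and $T$ differ by less than $0.4$. The sign rule therefore selects $\hat\Delta=z$. ∎

### B A divergence bound for batches

The following lemma is a batch version of the Hermite-expansion bounds of [14].

**Lemma 3.** *Let $U,U'$ be centered real random variables. Suppose that for some integer $\ell\ge2$ and all complex $t$, their moment generating functions satisfy*

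$$|m(t)|,\ |\tilde m(t)|\le e^{|t|^2},\qquad |m(t)-\tilde m(t)|\le A|t|^\ell e^{|t|^2}.$$

*Let $S,S'$ be sums of $B$ independent copies of $U,U'$, divided by $\sqrt B$. Let $\zeta$ be an independent standard normal variable. For $0\le h\le\frac12$,*

$$\mathrm{KL}(\zeta+hS\,\|\,\zeta+hS')\le 2^{\ell+2}\,\ell!\;A^2h^{2\ell}B^{2-\ell}.$$

*Proof.* Let $f,\tilde f$ be the two densities and let $\phi$ be the standard normal density. Since $\operatorname{Var}U'\le2$, Jensen's inequality gives

$$\tilde f(x)=\phi(x)\,\mathbb Ee^{xhS'-h^2S'^2/2}\ge e^{-1/4}\phi(x).$$

Put $c_k=\mathbb E(hS)^k-\mathbb E(hS')^k$. The Hermite expansion of $(f-\tilde f)/\phi$ is $\sum_kc_k\mathrm{He}_k/k!$. Bounding KL by $\chi^2$, we get

$$\mathrm{KL}\le2\sum_k\frac{c_k^2}{k!}=\frac2\pi\int_{\mathbb C}|Q(t)|^2e^{-|t|^2}\,d^2t,\qquad Q(t)=\sum_k\frac{c_kt^k}{k!}.$$

Here $Q(t)=m(ht/\sqrt B)^B-\tilde m(ht/\sqrt B)^B$, so

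$$|Q(t)|\le AB^{1-\ell/2}h^\ell|t|^\ell e^{|t|^2/4}.$$

The claim follows from $\pi^{-1}\int_{\mathbb C}|t|^{2\ell}e^{-|t|^2/2}\,d^2t=2^{\ell+1}\ell!$. ∎

For $U=\mathbf 1_{Z=0}-p_0$, we have $|\mathbb EU^k|\le s_0$ for all $k\ge2$. For odd $k\ge3$, we have $\mathbb EU^k=s_0(p_1^{k-1}-p_0^{k-1})\in[0,b_0]$. Lemma 3 therefore applies with $(U',\ell,A)=(0,2,s_0)$ and with $(U',\ell,A)=(-U,3,b_0)$.

Let $P_\Delta$ be the law of a batch gradient with a fixed mean, noise $\mathcal N(0,I)$ and group difference $\Delta$. Only the component along $\Delta$ distinguishes the laws below. So for $\|\Delta\|\le\frac12$,

$$\mathrm{KL}(P_\Delta\|P_0)\le Cs_0^2\|\Delta\|^4,\qquad \mathrm{KL}(P_\Delta\|P_{-\Delta})\le Cb_0^2\|\Delta\|^6/B. \tag{5}$$

### C Proof of Theorem 3

By rescaling, we may take $R=1$. Let $N$ bound the expected number of queries on every problem. By the chain rule, if every query has divergence at most $\kappa$, then the whole transcript has divergence at most $\kappa N$.

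Put $D=1024\varepsilon$ and $x=\langle w,e_1\rangle$. We specify each problem through $\mathcal L_{\rm emp}$ and $\Psi$, so that

$$\mathcal L_0=\mathcal L_{\rm emp}+p_1\Psi,\qquad \mathcal L_1=\mathcal L_{\rm emp}-p_0\Psi,\qquad \mathcal J_\Lambda=\mathcal L_{\rm emp}+\theta\Psi+\Lambda|\Psi| .$$

All the problems below have $\Psi(0)=0$. For $D\le1/11$, they also satisfy $\|\nabla\mathcal L_i\|\le1$ and $\|\Delta\|\le5D\le\frac12$ on $W$.

**The dimension term.** Let $u$ have first coordinate $0$ and independent uniform entries $\pm(d-1)^{-1/2}$ elsewhere. Set

$$\mathcal L_{\rm emp}=-(\theta+\Lambda)Dx,\qquad \Psi=D\big(x+\langle u,w\rangle\big).$$

Then $\mathcal J_\Lambda(w)\ge(\theta+\Lambda)D\langle u,w\rangle$, with equality at $w=(e_1-u)/\sqrt2$. In both cases of the theorem, $\theta+\Lambda\ge\frac14$. So $\varepsilon$-fairness forces

$$\mathbb E\langle u,\hat w\rangle\le-\frac1{\sqrt2}+\frac1{256}\le-\frac12 .$$

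Compare this with the problem that has the same $\mathcal L_{\rm emp}$ and $\Psi=0$. There $\hat w$ is independent of $u$, so $\langle u,\hat w\rangle$ is centered and sub-Gaussian with variance proxy $1/(d-1)$. The Donsker–Varadhan inequality and (5) give

$$\frac12\le\sqrt{\frac{2Cs_0^2D^4N}{d-1}} .$$

Hence $N\ge cd/(s_0^2\varepsilon^4)$.

**The batch term.** In each case we construct two problems with three properties:

- they have the same $\mathcal L_{\rm emp}$;
- at every point, their vectors $\Delta$ are equal or opposite;
- for some threshold $x_0$, every point with $x\ge x_0$ has excess loss at least $D/256$ in the first problem, and every point with $x\le x_0$ has excess loss at least $D/256$ in the second.

By Markov's inequality, an $\varepsilon$-fair optimizer then distinguishes the two problems with error probability at most $\frac14$ on each. Pinsker's inequality and (5) give $Cb_0^2D^6N/B\ge\frac12$, which is the required bound. If $p_0=\frac12$, the two oracles coincide, so no optimizer distinguishes them.

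*Case $p_0\le\frac14$.* Take $\mathcal L_{\rm emp}=-\Lambda Dx$ and $\Psi_\pm=\pm Dx$. Then

$$\mathcal J^\pm_\Lambda=D\big(\Lambda(|x|-x)\pm\theta x\big).$$

Take $x_0=\frac12$. Comparing with $x=0$ in the first problem and with $x=1$ in the second gives an excess loss of at least $\theta D/2\ge D/8$.

*Case $\Lambda=\frac12$.* Take $x_0=\frac38$ and

$$\mathcal L_{\rm emp}=2D\big(x-\tfrac38\big)^2,\qquad \Psi_+=D\int_0^x|1-4t|\,dt,\qquad \Psi_-=D\int_0^x(1-4t)\,dt .$$

Both group losses are convex, because $\Psi_\pm'$ is $4D$-Lipschitz and $\mathcal L_{\rm emp}''=4D$.

On $[\frac14,\frac12]$ we have $\Psi_\pm=D\big(\frac18\pm2(x-\frac14)^2\big)\ge0$, so the worst-group loss there is $\mathcal L_{\rm emp}+p_1\Psi_\pm$. Its derivative at $x_0$ is $\pm p_1D/2$, which has size at least $D/4$. Its second derivative is at most $8D$.

Moving a distance $\frac1{32}$ downhill from $x_0$ therefore gains at least $D/128-D/256=D/256$. By convexity, every point on the uphill side has at least this excess loss. ∎

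### D Proof of Theorem 1(b)

We need two Gaussian mixtures with five matching moments and different midpoints. The existence of pairs with five matching moments, and the coordinates $(\alpha,\beta,\gamma)$ below, come from [12]. We give an explicit pair.

**The pair.** Given $\alpha,\beta>0$ and $\gamma\ge0$, let $\tau=\sqrt{\beta^2+4\alpha}$, and define $p_0$ by $p_1-p_0=\beta/\tau$. Let $U$ have law $\mathcal N(p_1\tau,\gamma\tau)$ in group 0, and let $U=-p_0\tau$ in group 1. Then $U$ is centered, and the midpoint of the two group means is $\beta/2$.

Expanding $\log(p_1+p_0e^{t\tau+t^2\gamma\tau/2})$ gives the cumulants

$$\kappa_3=\alpha(\beta+3\gamma),\qquad \kappa_4=\alpha(\beta^2+6\beta\gamma+3\gamma^2-2\alpha),$$

$$\kappa_5=\alpha(\beta^3+10\beta^2\gamma+15\beta\gamma^2-8\alpha\beta-20\alpha\gamma).$$

The polynomial $33\gamma^3-30\gamma^2+4\gamma+1$ is negative at $0.65$ and positive at $2/3$. Let $\gamma$ be a root between them, and put $\alpha=\gamma^2-\frac13>0$. Substitution shows that the triples $(\alpha,\,2-3\gamma,\,\gamma)$ and $(2\alpha,\,1,\,0)$ both give

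$$(\kappa_3,\kappa_4,\kappa_5)=2\alpha\,(1,\ 1-4\alpha,\ 1-16\alpha).$$

Add an independent centered Gaussian to the mixture of smaller variance, so that the variances also agree. The resulting mixtures $U,U'$ share five moments. Their midpoints differ, because $2-3\gamma<0.05$. After both are multiplied by a small absolute constant, they satisfy the hypotheses of Lemma 3 with $\ell=6$ and $A\le C$.

**The problems.** Given the group, let $\mathbf U\in\mathbb R^d$ have independent coordinates with the conditional law of $U$. Let the single-sample gradient at every $w$ be

$$\mu\mathbf 1+\tfrac12(\zeta+h\mathbf U),\qquad \zeta\sim\mathcal N(0,I).$$

Define a second problem in the same way from $U'$. Both have linear losses and isotropic Gaussian noise within each group.

Choose $\mu$ so that the two gradients of $\mathcal L_{\rm pop}$ are opposite, say $\pm a$. Choose $h=C\varepsilon/\sqrt d$ so that $\|a\|=2\varepsilon$. For $\varepsilon,s,b\le c$, both problems belong to the model.

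**The bound.** By Lemma 3, after $N$ steps the two laws of each output coordinate $\hat w_j$ have divergence at most $\kappa=CNh^{12}/B^4$. The squared Hellinger distance is at most the divergence, so Cauchy–Schwarz gives

$$(\mathbb E_+\hat w_j-\mathbb E_-\hat w_j)^2\le2\kappa\,(\mathbb E_+\hat w_j^2+\mathbb E_-\hat w_j^2).$$

Summing over $j$ yields $\|\mathbb E_+\hat w-\mathbb E_-\hat w\|\le2R\sqrt\kappa$. The two excess losses add up to

$$2\|a\|R+\langle a,\mathbb E_+\hat w-\mathbb E_-\hat w\rangle\ge4\varepsilon R(1-\sqrt\kappa).$$

Thus $\varepsilon$-fairness requires $\kappa\ge\frac14$, which gives $N\ge cB^4d^6/\varepsilon^{12}$. ∎

For the anisotropic claim in Section 4, replace $\mu\mathbf 1$ by $\mu e_1$ and $\mathbf U$ by $Ue_1$, and take $h=C\varepsilon$. The other coordinates then carry no information. The same argument applies to every optimizer and gives $N\ge cB^4/\varepsilon^{12}$.
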